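# On the Suboptimality of Thompson Sampling with General Product Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Combes proved that Thompson Sampling (TS) with the uniform prior can have regret exponential in the dimension $d$ in Bernoulli combinatorial semi-bandits. They asked whether a better prior, or recurrent and adaptive forced exploration, could repair it. We prove a lower bound that covers both remedies at once. We construct a single combinatorial set on which TS has regret $e^{\Omega(d)}$, on an instance with inverse polynomial gap, for every product prior whose marginals give mass at least $e^{-\mathrm{poly}(d)}$ to each interval of length $1/50$. The marginals may differ, may be singular, and may depend on the set and the horizon. The learner may also override TS in polynomially many adaptively chosen rounds. In high dimensions, we also determine the best worst-case regret as a function of the strength of the prior, up to factors polynomial in $d$ and $\ln T$.

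## 1 Introduction

We study linear combinatorial bandits with semi-bandit feedback. There are $d$ items and a known set of decisions $\mathcal X\subset\{0,1\}^d$, each containing at most $m$ items. In round $t$, item $i$ produces $Z_i(t)\sim\mathrm{Bernoulli}(\theta_i)$, independently across items and rounds. The learner, who does not know $\theta$, picks $x(t)\in\mathcal X$, sees the outcomes of the selected items, and earns their sum. The regret is
$$R(T,\theta)=T\max_{x\in\mathcal X}\theta^\top x-\sum_{t=1}^T\mathbb E\,\theta^\top x(t).$$
We write $x^\star$ for an optimal decision, and $\Delta_{\min}$ for the smallest positive value of $\theta^\top(x^\star-x)$ over $x\in\mathcal X$.

TS maximizes the reward under a sample from the posterior distribution of $\theta$. Zhang and Combes [1] showed that with the uniform prior its regret can be exponential in $d$. In their example the prior undervalues a decision that has never been tried. This suggests two remedies, which they pose as open directions: design the prior more carefully, or force exploration repeatedly, possibly adaptively.

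**Our contribution.** We extend the exponential lower bound from the uniform prior to general product priors. The only feature of the prior that matters is a number $L$ such that each marginal gives mass at least $e^{-L}$ to intervals of length $1/50$.

(i) On one explicit set $\mathcal X_d$, for every such prior and every $\Delta\le c/(dL)$, there is an instance with $\Delta_{\min}\ge\Delta$ and regret $\Omega(\Delta\min\{T,e^{cd}/\Delta^2\})$ for all $T\ge6/\Delta^2$. Here $c>0$ is a universal constant.

(ii) The same bound holds if the learner may override TS, in any adaptive manner, in $c/\Delta^2$ rounds.

(iii) For polynomial $L$, no schedule of forced exploration fixed in advance, however dense, gives worst-case regret of smaller order than $T^{2/3}$. This holds from polynomial up to exponential horizons.

(iv) The dependence on $L$ is necessary. Up to exponential horizons, the best worst-case regret over these priors is $T/L$, within factors polynomial in $d$ and $\ln T$, whenever $L=O(\sqrt T/d)$.

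**Related work.** The optimistic algorithm CUCB has regret $O(dm\ln T/\Delta_{\min})$ [5]. The upper bounds for TS with the uniform prior contain a term exponential in $m$ [3, 4]. Such a term was shown to be necessary in [3] for a non-linear reward, and in [1] for linear rewards. The paper [2] notes that Jeffreys' prior does not help. Polynomial guarantees are known for algorithms that replace the posterior by a Gaussian distribution with inflated variance [2, 6]. The influence of the prior in non-combinatorial bandits is studied in [9, 10]. We know of no earlier exponential lower bound for semi-bandits that holds for general product priors. Table 1 compares our result with the closest one.

| | Prior | Forced exploration | Combinatorial set |
|---|---|---|---|
| [1] | uniform | a fixed number of initial rounds | two disjoint paths |
| Theorem 1 | any product prior with $L\le\mathrm{poly}(d)$ | any $\mathrm{poly}(d)$ rounds, with adaptive times and decisions | $\mathcal X_d$, known to the learner |

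*Table 1: Settings in which the regret of TS is exponential for linear rewards.*

Our proof borrows several ideas. The plan of showing that the optimal decision is starved is that of [1]. Nie et al. [8] showed that adaptive sampling biases empirical means downwards. Hamidi and Bayati [7] added up many small biases to defeat Gaussian TS in linear bandits. We also use the posterior matching principle of Russo and Van Roy [11], a finite-difference form of Tweedie's formula [12], and a change of measure in the style of Lai and Robbins [13]. The prior in our upper bound is a form of optimistic initialization [15], close in spirit to Feel-Good TS [14].

## 2 Model

### 2.1 Priors

Let $L\ge1$. A product prior $\pi_1\otimes\dots\otimes\pi_d$ on $[0,1]^d$ is *$L$-admissible* if
$$\pi_i([v-0.01,\,v+0.01])\ge e^{-L}\qquad\text{for all } i\text{ and all }v\in[0.1,0.9].$$
No density or smoothness is assumed. The uniform prior is $4$-admissible. Products of Beta distributions with parameters between $1/\mathrm{poly}(d)$ and $\mathrm{poly}(d)$ are $\mathrm{poly}(d)$-admissible. Every product prior with full support is $L$-admissible for some finite $L$.

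### 2.2 TS

For a distribution $\pi$ on $[0,1]$, a count $k\ge0$ and $\mu\in[0,1]$, define the posterior
$$\pi_{k,\mu}(dv)\ \propto\ v^{k\mu}(1-v)^{k(1-\mu)}\,\pi(dv).$$
Let $N_i(t)$ be the number of observations of item $i$ before round $t$, which we call its *count*. Let $\hat\theta_i(t)$ be their mean. TS draws independent samples $V_i(t)\sim(\pi_i)_{N_i(t),\hat\theta_i(t)}$ and selects a decision that maximizes the *index* $V(t)^\top x$. Ties are broken arbitrarily.

### 2.3 TS with Forced Exploration

A *forced exploration rule with budget $\ell$* may replace the choice of TS by any decision of $\mathcal X$, in at most $\ell$ rounds overall. It may use the history, the current sample $V(t)$ and its own randomness. All observations update the posterior. Plain TS is the case $\ell=0$.

## 3 Main Results

The proofs are given in the appendix.

### 3.1 The Combinatorial Set

The set depends on two universal integers $Q$ and $K$, fixed in Appendix A.1, and on a size $M=Q^J$. We identify decisions with sets of items.

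A *triple* consists of an *a-item* and two *b-items*. By default it contributes its two b-items. When it is *switched*, it contributes its a-item instead.

A *block* consists of $M$ *ordinary* triples, numbered $1,\dots,M$, and $J+2$ further triples named $\tau_0,\dots,\tau_J$ and $\ast$. Its options are:

- **base:** switch nothing;
- **level $j$**, for $0\le j\le J$: switch $\tau_j,\dots,\tau_J$ and any set of at most $M/Q^j$ ordinary triples;
- **top:** switch everything.

A *half* consists of $K$ blocks, which contain $D=2K(M+J+2)$ b-items in total, together with $D$ *reference* items and $4D$ *padding* items. Its options are:

- **safe:** all reference items and all padding items;
- **test:** all b-items and all padding items;
- **active:** one option in each block, with at most one block not in its base option.

There are two halves. A decision of $\mathcal X_d$ takes one option in each half, and at least one of the two must be safe. We take the largest $J$ with $13D\le d$, so that $M=\Theta(d)$. The remaining $d-13D$ items belong to every decision.

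Linear maximization over $\mathcal X_d$ reduces to sorting within each block and takes time $O(d\ln d)$.

### 3.2 Linear Combinatorial Bandits with a General Product Prior

**Theorem 1.** *There are universal constants $c>0$ and $d_0$ such that the following holds for $d\ge d_0$. Consider TS on $\mathcal X_d$ with any $L$-admissible product prior and any forced exploration rule with budget $\ell$. Let $\Delta>0$ satisfy*
$$\Delta\le\frac{c}{dL}\qquad\text{and}\qquad \ell\le\frac{c}{\Delta^2}.$$
*Then there is $\theta\in[0,1]^d$, with a unique optimal decision and $\Delta_{\min}\ge\Delta$, for which with probability at least $c$ the optimal decision is selected at most $3/\Delta^2$ times in the first $e^{cd}/\Delta^2$ rounds. In particular, for all $T\ge6/\Delta^2$,*
$$R(T,\theta)\ \ge\ \frac{c\Delta}{3}\,\min\Big\{T,\ \frac{e^{cd}}{\Delta^2}\Big\}.$$

For example, take $T=\lfloor e^{cd}\rfloor$, and let $L$ and $\ell$ be polynomial in $d$ and $\ln T$. Then the regret is $e^{\Omega(d)}$ on an instance with $\Delta_{\min}\ge1/\mathrm{poly}(d)$, where CUCB has regret $\mathrm{poly}(d)$.

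The argument of [1] does not apply here, because the prior may be optimistic about untried items. Our trap closes after order $1/\Delta^2$ observations, when that optimism has worn off. We outline its two cases.

In the first case, the posteriors of the b-items can be made to lie well below their true parameters. We then arrange that a test option is optimal but looks worse than the safe option.

In the second case, an averaging identity shows that the posteriors of the b-items are accurate at most parameter values. Two b-items can then simulate a prescribed threshold for their a-item. We arrange that a top option is optimal. It loses to the level-0 option, which keeps only the a-items that look better than their thresholds. The level-0 option in turn loses to the base option once those items have been learned. The a-items that look bad are therefore never corrected, and their biases add up. The levels $j\ge1$ absorb the rounds in which a few items have very large samples.

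In both cases the competing items must be well observed before the optimal option is. Replication ensures this: the last half, or block, to be explored has had its competing items observed while the others were explored.

### 3.3 Minimax Regret

**Corollary 2.** *There are universal constants $c',C'>0$ such that, for $d\ge d_0$, any $L$-admissible product prior, any rule with budget $\ell$, and $T\ge C'(d^2L^2+\ell)$, the regret on $\mathcal X_d$ satisfies*
$$\max_\theta R(T,\theta)\ \ge\ c'\min\Big\{\frac{T}{dL},\ \frac{T}{\sqrt{\ell+1}},\ e^{c'd}\sqrt T\Big\}.$$

Thus, for every fixed product prior with full support, plain TS has worst-case regret at least $e^{\Omega(d)}\sqrt T$ for all large $T$.

### 3.4 Forced Exploration on a Schedule

The next statement places no limit on the number of forced rounds. It covers exploration at regular intervals.

**Corollary 3.** *Suppose that the forced rounds and their decisions are fixed in advance. There are universal constants $c',C'>0$ such that, for $d\ge d_0$, any $L$-admissible product prior and $T\ge C'd^2L^2$, the regret on $\mathcal X_d$ satisfies*
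$$\max_\theta R(T,\theta)\ \ge\ c'\min\Big\{\frac{T}{dL},\ T^{2/3},\ e^{c'd}\sqrt T\Big\}.$$

### 3.5 Optimistic Priors

**Theorem 4.** *For an integer $L\ge1$, the prior $\mathrm{Beta}(L,1)^{\otimes d}$ is $4L$-admissible. With this prior, plain TS satisfies, for every $\mathcal X$, $\theta$ and $T$,*
$$R(T,\theta)\le C\Big(\frac{mT}{L}+dL\Big)\ln(2dT),$$
*where $C$ is a universal constant.*

For $C'd^2L^2\le T\le e^{c'd}$, the term $T/(dL)$ in Corollary 2 is therefore sharp up to a factor $O(d^2\ln T)$. At these horizons a product prior can achieve regret $\mathrm{poly}(d,\ln T)\sqrt T$. To do so, it must give some interval of length $1/50$ a mass as small as $\exp(-\sqrt T/\mathrm{poly}(d,\ln T))$.

## 4 Conclusion

The exponential regret of TS is not specific to the uniform prior or to the first rounds. It persists for every product prior with polynomial $L$, and under any polynomial amount of adaptive forced exploration.

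Our result has three limitations. It does not cover correlated priors, or priors that are not admissible for any finite $L$. Its constants are far too poor to be of numerical interest. For the uniform prior itself, the bounds of [1] allow larger gaps and have a larger exponent of $T$, and we do not supersede them in those respects.

## A Proofs

### A.1 Conventions

**Constants.** Let $z$ be a large universal integer, and put
$$\eta=e^{-201z},\qquad\beta=\eta^4,\qquad Q=\lceil\beta^{-2}\rceil,\qquad\kappa=2\lceil e^{z^2}\rceil,\qquad K=4\kappa^2+2.$$
The letter $C$ denotes a universal constant that does **not** depend on $z$ and may change from line to line. The constants $A,C_0,C_1$ below do not depend on $z$ either. Constants written $C_z,c_z$ may depend on $z$.

We first choose $z$ large, using that $1/\eta$, $1/\beta$ and $Q$ are $e^{\Theta(z)}$ while $\kappa\ge e^{z^2}$. We then choose $d_0$ large, which makes $M$ large. Finally we choose $c$ small.

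**Scales.** Given $\Delta$ and $L$ as in Theorem 1, put
$$n=\lfloor(\kappa\Delta)^{-2}\rfloor,\quad s=n^{-1/2},\quad N=\kappa^2n,\quad\sigma=N^{-1/2}=s/\kappa,\quad\lambda=200\big(L+\ln(1/\sigma)\big).$$
The hypotheses of the theorem make $MLs$ as small as we wish. They also give
$$\sigma\ge\Delta,\qquad\ell\le n/2,\qquad\lambda s\le M^{-1/2}.$$

**Sampling noise.** We generate each Thompson sample as $V=F^{-1}(\omega)$, where $F$ is the posterior distribution function and $\omega$ is a fresh uniform variable. Put $W=\ln\big(2/\min(\omega,1-\omega)\big)$. Then $W-\ln4$ is a standard exponential variable, and $W\ge1$. A tail bound $\mathbb P(V>g(t))\le e^{-t}$, valid for all $t\ge1$, implies $V\le g(W)$. The same holds for lower tails.

**Observation noise.** We draw the successive observations of each item in advance. Let $\hat\theta_k$ be the mean of the first $k$ observations of an item with parameter $\theta$, and put
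$$\xi(k_0)=\sqrt{k_0}\,\sup_{k\ge k_0}|\hat\theta_k-\theta|.$$
Hoeffding's lemma and the maximal inequality for nonnegative supermartingales give $\mathbb P(\xi(k_0)>t)\le2e^{-2t^2}$. By Chernoff's bound, the sum of $\xi(k_0)^2$ over a fixed set $I$ of items is at most $5|I|$ with probability at least $1-e^{-|I|}$. The same holds for the sum of $W$ in a given round.

### A.2 Technical Results

We use the bounds $2(\mu-v)^2\le\mathrm{kl}(\mu,v)\le(\mu-v)^2/(v(1-v))$ on the Bernoulli divergence. The upper bound is at most $12(\mu-v)^2$ for $v\in[0.1,0.9]$. In Lemmas 5–8, $V$ is a sample from $\pi_{k,\mu}$, and $\mu\in[0,1]$ is arbitrary.

The first lemma localizes a posterior.

**Lemma 5.** *Let $\pi$ be any distribution on $[0,1]$, let $k>0$, and let $I=[\theta-\rho,\theta+\rho]\subset[0.1,0.9]$. Suppose that $\int e^{-k(v-\mu)^2}\pi(dv)\le\Gamma\pi(I)$ with $\Gamma\ge1$. Then, for $t\ge0$,*
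$$\mathbb P(|V-\mu|>t)\le\Gamma\exp\big(12k(\rho+|\mu-\theta|)^2-kt^2\big),\tag{1}$$
*and $|V-\theta|\le5(\rho+|\mu-\theta|)+\sqrt{(W+\ln\Gamma)/k}$.*

*Proof.* The posterior has density proportional to $e^{-k\,\mathrm{kl}(\mu,v)}$ with respect to $\pi$. This function is at least $e^{-12k(\rho+|\mu-\theta|)^2}$ on $I$. It is at most $e^{-kt^2}e^{-k(v-\mu)^2}$ where $|v-\mu|>t$. This gives (1). For the last claim take $t^2=12(\rho+|\mu-\theta|)^2+(W+\ln\Gamma)/k$. ∎

In Lemmas 6–8, $\pi$ is a marginal of an $L$-admissible prior. We first find points at which its posterior is accurate.

**Lemma 6.** *Let $h\in\{s,\sigma\}$ and $v_0\in[0.13,0.87]$. There is a point $u$ with $|u-v_0|\le0.02$, called an $h$-peak near $v_0$, such that the cells $I_j=(u+(j-1)h,u+jh]$ satisfy*
$$\pi(I_j)\le p\,e^{\lambda h|j|}\quad(j\in\mathbb Z),\qquad p:=\pi(I_0)>0.$$
*Moreover, suppose that $\lambda|\theta-u|\le1$, $0<\rho\le h$, $\zeta\ge0$ and $\pi([\theta-\rho,\theta+\rho])\ge pe^{-\zeta}$. Then, for $k\ge\lambda^2$,*
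$$|V-\theta|\le C\bigg(\rho+|\mu-\theta|+\sqrt{\frac{W+\zeta+\ln(1+1/(kh^2))}{k}}\bigg).\tag{2}$$

*Proof.* By admissibility, some $u_0\in h\mathbb Z$ within $0.01+h$ of $v_0$ has $\pi((u_0-h,u_0])\ge he^{-L}$. Let $u\in h\mathbb Z$ maximize $\pi((u-h,u])e^{-\lambda|u-u_0|}$. Then $\lambda|u-u_0|\le L+\ln(1/h)$, so $|u-u_0|\le0.005$. The bound on the cells follows from maximality and the triangle inequality.

For $v\in I_j$ and $k\ge\lambda^2$ we have
$$\lambda h|j|\le\lambda|v-\mu|+\lambda|\mu-\theta|+2\le\tfrac k2(v-\mu)^2+\tfrac k2(\mu-\theta)^2+3.$$
Summing over the cells gives
$$\int e^{-k(v-\mu)^2}\pi(dv)\le Cp\,e^{k(\mu-\theta)^2/2}\Big(1+\frac1{h\sqrt k}\Big).$$
Lemma 5 now gives (2). ∎

Inequality (2) always applies with $(\theta,\rho,\zeta)=(u,h,0)$. In particular, there is a universal integer $A\ge1$ such that
$$|V-u|\le A\big(|\mu-u|+h\sqrt W\big)\qquad\text{for }k\ge1/(2h^2).\tag{3}$$

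The next lemma says that a posterior is accurate at most parameter values, unless it can be made pessimistic.

**Lemma 7.** *There are a number $G\in[0,0.04]$, called the pessimism of $\pi$, and a function $\rho\ge0$ with $\int_{0.25}^{0.45}\rho\le C(G+\sigma)$, such that:*

*(i) for $\theta\in[0.25,0.45]$ and $k\ge2N$,*
$$|V-\theta|\le5\rho(\theta)+C\big(|\mu-\theta|+\sigma\sqrt W\big);$$

*(ii) there is $\theta^-\in[0.16,0.5]$ such that, for $2N\le k\le3N$,*
$$V\le\theta^--G/5+C\big(|\mu-\theta^-|+\sigma W\big).$$

*Proof.* **Definition of $G$.** Say that $\mu\in[0.2,0.5]$ *witnesses* an integer $j\ge0$ if
$$\pi_{N,\mu}([\mu-(j+1)\sigma,\ \mu-j\sigma])\ge e^{-j}.$$
Let $G$ be $\sigma$ times the largest witnessed integer, or $0$ if there is none. By (1) with $\Gamma=e^L$, the mass of $\pi_{N,\mu}$ at distance more than $0.04$ from $\mu$ is at most $e^{L-N/2500}<e^{-1/\sigma}$. A witnessed $j$ is at most $1/\sigma$, so $G\le0.04$. Likewise, the smallest median $q(\mu)$ of $\pi_{N,\mu}$ is within $0.04$ of $\mu$.

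For every $\mu\in[0.2,0.5]$,
$$\pi_{N,\mu}([0,\mu-G-2\sigma])\le\sum_{j\ge2}e^{-j}<1/4.$$
Put $\rho(\mu)=G+2\sigma+(q(\mu)-\mu)^+\le0.1$. It follows that
$$q(\mu)\ge\mu-G-2\sigma,\qquad\pi_{N,\mu}([\mu-\rho(\mu),\mu+\rho(\mu)])\ge1/4.\tag{4}$$

**The integral of $\rho$.** Let $\psi(\mu)=\ln\int e^{-N\mathrm{kl}(\mu,v)}\pi(dv)\le0$, and write $\operatorname{logit}v=\ln\frac v{1-v}$. Expanding the divergence gives
$$\psi(\mu+\sigma)-\psi(\mu)=\ln\int e^{(\operatorname{logit}v-\operatorname{logit}\mu)/\sigma}\,\pi_{N,\mu}(dv)-N\,\mathrm{kl}(\mu+\sigma,\mu).$$
Restrict the integral to $v\ge q(\mu)$, which has mass at least $1/2$. The derivative of logit lies in $[4,12]$ on $[0.1,0.9]$, so (4) yields
$$4(q(\mu)-\mu)^+\le\sigma\big(\psi(\mu+\sigma)-\psi(\mu)+13\big)+12(G+2\sigma).$$
By admissibility, some $\mu_0\in[0.2,0.22]$ has $\pi([\mu_0,\mu_0+\sigma])\ge\sigma e^{-L}$. On this interval, $\psi\ge\ln\sigma-L-12\ge-1/\sigma$. Therefore
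$$\int_{\mu_0}^{0.45}\big(\psi(\mu+\sigma)-\psi(\mu)\big)d\mu=\int_{0.45}^{0.45+\sigma}\psi-\int_{\mu_0}^{\mu_0+\sigma}\psi\le1.$$
Integrating the previous inequality over $[\mu_0,0.45]$ proves the bound on $\int\rho$.

**Proof of (i).** Suppose that $\mu_1\in[0.2,0.5]$, $\rho_1\le0.1$ and $\pi_{N,\mu_1}([\mu_1-\rho_1,\mu_1+\rho_1])\ge e^{-\zeta}$. We claim that, for $k\ge2N$,
$$|V-\mu_1|\le5\rho_1+10|\mu-\mu_1|+\sigma\sqrt{W+\zeta}.\tag{5}$$
This is trivial if $|\mu-\mu_1|\ge0.1$. Otherwise $\mu'=\mu_1+\frac k{k-N}(\mu-\mu_1)$ lies in $[0,1]$, and $\pi_{k,\mu}=(\pi_{N,\mu_1})_{k-N,\mu'}$. Lemma 5, applied to the prior $\pi_{N,\mu_1}$ with $\Gamma=e^\zeta$, gives (5). Part (i) follows from (4) and (5).

**Proof of (ii).** If $G<40\sigma$, choose $\theta^-\in[0.25,0.45]$ with $\rho(\theta^-)\le C\sigma$ and use (i). Otherwise let $\mu_1$ witness $j=G/\sigma$, and put $v_1=\mu_1-G$ and $\theta^-=v_1+G/5$.

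Suppose first that $|\mu-\theta^-|\le G/20$. The density of $\pi_{k,\mu}$ with respect to $\pi_{N,\mu_1}$ has logarithmic derivative
$$\frac{k(\mu-v)-N(\mu_1-v)}{v(1-v)}.$$
The numerator decreases in $v$. At $v=v_1-\sigma$ it is at most $3N(G/4+\sigma)-N(G+\sigma)\le-NG/5$. So the derivative is at most $-4NG/5$ for all $v\ge v_1-\sigma$. Since $\pi_{N,\mu_1}([v_1-\sigma,v_1])\ge e^{-j}$, we get
$$\mathbb P(V>v_1+t)\le\exp\big(j-4jt/(5\sigma)\big).$$
Hence $V\le v_1+3\sigma W$, as required.

Suppose next that $|\mu-\theta^-|>G/20$. Apply (5) with $\rho_1=G+\sigma$ and $\zeta=j$. Each of $G$, $\sigma\sqrt j$ and $|\mu-\mu_1|$ is at most $20|\mu-\theta^-|$, so (ii) follows. ∎

**Remark 1 (tuning a pair).** Consider two items with pessimisms $G,G'$, and a target $y\in[0.65,0.75]$. Average $\rho(\theta)+\rho'(y-\theta)$ over $\theta\in[0.3,0.4]$. This gives parameters $\theta+\theta'=y$ such that, whenever both counts are at least $2N$,
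$$|V+V'-y|\le\varepsilon+C\big(|\mu-\theta|+|\mu'-\theta'|+\sigma\sqrt{W+W'}\big),\qquad\varepsilon:=C_0(G+G'+\sigma).$$
We then say that the pair is *tuned to $y$*. The error $\varepsilon$ does not depend on $y$.

We now construct the parameter distribution of an ordinary a-item. Let $u$ be an $s$-peak near $0.7$, with mass $p$ as in Lemma 6. Put
$$w=u+s,\qquad y=u+4Azs,\qquad\bar v=u+6A^2zs,\qquad\nu\ \propto\ \eta p\,\delta_w+\pi|_{(w,\bar v]},\tag{6}$$
where $\delta_w$ is the unit mass at $w$. For large $M$ we have $\lambda(\bar v-u)\le1$, so $\pi((w,\bar v])\le6eA^2zp$. Hence $\nu(\{w\})\ge\eta^2$ for large $z$.

Let $\bar V=\min(\max(V,u),y)$. For $\theta\in[w,\bar v]$ define
$$\varphi(\theta,k,\mu)=\begin{cases}y&\text{if }|\mu-\theta|>zs,\text{ or if }\theta=w\text{ and }k>4n,\\ \min(\theta,y)-\eta s\,\mathbf 1\{\theta=w\}&\text{otherwise.}\end{cases}$$
The next lemma compares the posterior of the learner with the posterior under $\nu$. It holds for all data with $k\ge n$, so it remains valid under adaptive sampling.

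**Lemma 8.** *For $k\ge n$,*
$$\mathbb E\bar V\le\int\varphi(\theta,k,\mu)\,\nu_{k,\mu}(d\theta)+Czse^{-z^2}.$$

*Proof.* If $\mu\notin[w-zs,y+zs]$, then $\varphi=y$ on $[w,\bar v]$ and there is nothing to prove. Otherwise $|\mu-u|\le5Azs$, and (3) gives $\mathbb P(V>\bar v)\le\mathbb P(W>z^2)\le4e^{-z^2}$. Since $\bar V\in[u,y]$, it suffices to bound $\mathbb E[\bar V\mid V\le\bar v]$ by the integral.

Let $f(v)=v^{k\mu}(1-v)^{k(1-\mu)}$, and put
$$F_-=\int_{[0,w]}f\,d\pi,\qquad F_0=\int_{(w,\bar v]}f\,d\pi,\qquad F_w=\eta pf(w).$$
Let $e_-\le w$ and $e_0\in[w,y]$ be the conditional means of $\bar V$ given $V\le w$ and given $w<V\le\bar v$. If $F_0=0$, take $e_0=w$. Then
$$\mathbb E[\bar V\mid V\le\bar v]=\frac{F_-e_-+F_0e_0}{F_-+F_0},\qquad\int\varphi\,d\nu_{k,\mu}\ge\frac{F_w\varphi(w,k,\mu)+F_0e_0}{F_w+F_0}.$$
If $\varphi(w,k,\mu)=y$, the first fraction is at most $e_0$ and the second is at least $e_0$.

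Otherwise $k\le4n$ and $|\mu-w|\le zs$. Then $\ln f$ varies by at most $96(z+2)\le200z$ on $[u-s,w]$. This gives $F_-\ge F_w$. As $\pi((u,w])\le ep$, it also gives
$$\mathbb P(V\le u\mid V\le w)\ge\frac1{1+e^{200z+1}}\ge\eta.$$
Thus $e_-\le w-\eta s=\varphi(w,k,\mu)\le e_0$. The first fraction puts at least as much weight on a value that is no larger, so it is at most the second. ∎

Finally, we record a standard change of measure.

**Lemma 9.** *Let $\theta,\theta'$ differ only on a set $I$ of items, on which $|\theta_i-\theta_i'|\le\epsilon$ and $\theta_i'\in[0.1,0.9]$. Let $\mathcal E$ be an event determined by the first $H$ rounds, on which the items of $I$ are observed at most $B$ times in total. Then $\mathbb P_{\theta'}(\mathcal E)\ge\mathbb P_\theta(\mathcal E)^2e^{-12B\epsilon^2}$.*

*Proof.* Let $\Lambda_t$ be the likelihood ratio of $\theta$ to $\theta'$ after $t$ rounds, and $B_t$ the number of observations of $I$ by then. Under $\theta'$, the ratio for one observation has second moment at most $1+12\epsilon^2$. So $\Lambda_t^2e^{-12\epsilon^2B_t}$ is a supermartingale, and $\mathbb E_{\theta'}[\Lambda_H^2\mathbf 1_{\mathcal E}]\le e^{12B\epsilon^2}$. Apply the Cauchy–Schwarz inequality to $\mathbb P_\theta(\mathcal E)=\mathbb E_{\theta'}[\Lambda_H\mathbf 1_{\mathcal E}]$. ∎

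### A.3 Proof of Theorem 1

Let $C_1$ be a large universal constant. We distinguish two cases, according to whether the total pessimism of the b-items exceeds $C_1D\sigma$ in both halves. Every parameter that we do not specify is set to $0$.

In each case we call a round *normal* if it is not forced and certain conditions hold. In any given round, these conditions will fail with probability at most $e^{-c_zM}$. We consider only the first $H=\lfloor ne^{c_zM/2}\rfloor$ rounds. For small $c$ we have $H\ge e^{cd}/\Delta^2$. By Markov's inequality and $\ell\le n/2$,
$$\mathbb P(\text{at most $n$ rounds are not normal})\ge0.9.\tag{7}$$

#### Case 1: the total pessimism exceeds $C_1D\sigma$ in both halves

**The instance.** In each half, set aside the two b-items of smallest pessimism. Give every other b-item its parameter $\theta^-$ from Lemma 7, and let $\Sigma$ be the sum of these parameters. Place the padding items at $\sigma$-peaks near $1/2$.

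Place the reference items at $\sigma$-peaks whose sum is within $0.02$ of $\Sigma+0.7$. To do this, let $\bar\theta=(\Sigma+0.7)/D\in[0.16,0.5]$. Choose the peaks one at a time, each near $\bar\theta$ minus the error accumulated so far. The accumulated error then stays within $0.02$.

Finally, tune the two remaining b-items so that the test and safe options have exactly the same mean reward. An active option contains at most $D$ items, while the safe option has mean reward at least $1.92D$. So the optimal decisions are exactly those with no active half.

**The trap.** A round is normal if it is not forced and the sum of $W$ over the $13D$ items is at most $65D$. Assume the event in (7), and that the sum of $\xi(N/2)^2$ over these items is at most $65D$. This has probability at least $1/2$. We claim that in one of the halves, every b-item is observed at most $3N$ times.

This is clear if some half is non-safe fewer than $N/2$ times. Otherwise consider the half that is the last to be non-safe $N/2$ times, and let $t_0$ be the round in which this happens. It was safe whenever the other half was not. So after $t_0$ its reference and padding items have count at least $N/2$.

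By (3), in a normal round after $t_0$, the sum of $|V-\theta|$ over these items is at most $CD\sigma$. The safe option then has index larger than $D$, so this half is not active in such a round.

Suppose that its test option has been selected in exactly $2N$ normal rounds after $t_0$. Each of its b-items then has count between $2N$ and $2N+N/2+n\le3N$. The two tuned items have total pessimism at most $\frac2D\sum G$, where the sum runs over the b-items of the half. By Lemma 7(ii) and Remark 1, in a normal round,
$$\text{index(test)}-\text{index(safe)}\le-\Big(\frac15-\frac CD\Big)\sum G+CD\sigma<0,$$
provided $C_1$ is large. So the test option is never again selected in a normal round. This proves the claim.

**Breaking the tie.** For one fixed half, the event in the claim has probability at least $1/4$. Increase the parameter of one of its b-items by $\sigma$. Its test option now gives the unique optimal decision, and $\Delta_{\min}=\sigma\ge\Delta$. By Lemma 9, the event still has probability at least $e^{-36}/16$. On this event, the optimal decision is selected at most $3N\le3/\Delta^2$ times.

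#### Case 2: the total pessimism is at most $C_1D\sigma$ in some half

**The instance.** We work in this half and put $\gamma=\beta Ms$. For a triple $i$, let $\varepsilon_i$ be the error of its pair of b-items, as in Remark 1. Call *live* the $K/2$ blocks with the smallest values of $\sum_i\varepsilon_i$. Since $D\le4KM$, each live block has
$$\sum_i\varepsilon_i\le CM\sigma\le\gamma.$$

Within a live block, $\theta_i$ and $V_i$ denote the parameter and the sample of the a-item of triple $i$. We write $U_i$ for the sum of the samples of its two b-items.

For each ordinary triple, define $u_i,w_i,y_i,\nu_i$ by (6), and draw $\theta_i\sim\nu_i$ independently. For the other triples, let $\theta_i=u_i$ be an $s$-peak near $0.7$, and put $y_{\tau_j}=u_{\tau_j}+g_j$ and $y_\ast=u_\ast-g_\ast$, where
$$g_0=\gamma+\sum_{i=1}^M\mathbb E(\theta_i-y_i)^+,\qquad g_j=\gamma Q^{-j/4}\quad(j\ge1),$$
$$g_\ast=\sum_{i=1}^M\mathbb E(y_i-\theta_i)^++\gamma+\gamma\sum_{j=0}^JQ^{-j/4}+\sum_i\varepsilon_i\ \le\ \sum_{i=1}^M\mathbb E(y_i-\theta_i)^++4\gamma.$$
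Tune the b-items of every triple $i$ to $y_i+\varepsilon_i$. These targets lie in $[0.65,0.75]$ because $Ms$ is small.

Only the ordinary a-items of live blocks have random parameters. Call the *advantage* of an option its mean reward minus that of the base option. By the choice of $g_\ast$, the expected advantage of the top option is exactly $\gamma$.

**Good events.** Call an ordinary a-item *light* if $\theta_i\ne w_i$ and its prior gives mass less than $p_ie^{-Q}$ to $[\theta_i-s/Q^2,\theta_i+s/Q^2]$. Here $p_i$ is the mass of its peak. Covering the interval $(w,\bar v]$ of (6) by intervals of length $s/Q^2$ shows that an item is light with probability at most $6A^2zQ^2e^{-Q}/\eta\le1/(8Q)$.

Put $n_j=nQ^{4-j/2}$ for $0\le j\le J$, so that $n_j\ge n/\sqrt M\ge\lambda^2$. Put $\delta=C_zs\sqrt M$ with $C_z$ large. By Chebyshev's and Hoeffding's inequalities and Appendix A.1, with probability at least $0.8$ the following hold in every live block.

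- **(G1)** Both $\sum_{i=1}^M(\theta_i-y_i)^+$ and $\sum_{i=1}^M(y_i-\theta_i)^+$ are within $\delta$ of their expectations.
- **(G2)** At least $\eta^2M/2$ ordinary a-items have $\theta_i=w_i$, and at most $M/(4Q)$ are light.
- **(G3)** At most $Me^{-z^2}$ ordinary a-items have $\xi(n)>z$.
- **(G4)** For each $k_0\in\{n,2N,n_0,\dots,n_J\}$, the sum of $\xi(k_0)^2$ over the items of the block is at most $30M$.

Write $\varphi_i$ for the function $\varphi$ of the $i$th ordinary a-item, evaluated at its parameter, current count and current empirical mean. A round is normal if it is not forced and the following hold in every live block.

- **(N1)** The sum of $W$ over the block is at most $30M$, and at most $5Me^{-z^2}$ ordinary a-items have $W>z^2$.
- **(N2)** If all ordinary a-items have count at least $n$, then $\sum_{i=1}^M(\bar V_i-\varphi_i)\le\gamma$.

Condition (N1) fails with probability exponentially small in $M$. For (N2), condition on the history before the round, and on nothing else. The other parameters are deterministic, and the rule of the learner does not depend on $\theta$. So by Bayes' formula the $\theta_i$ are independent, each distributed as the posterior of $\nu_i$ given its own observations. The samples $V_i$ are conditionally independent of each other and of $\theta$.

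By Lemma 8, the sum in (N2) has conditional mean at most $CMzse^{-z^2}\le\gamma/2$. Its terms are bounded by $4Azs$ in absolute value. Hoeffding's inequality shows that (N2) also fails with probability exponentially small in $M$. Thus (7) applies.

Assume from now on (G1)–(G4) and the event in (7). This has probability at least $1/2$. We will prove that some live block has the following property:
$$\text{its top option is selected at most $3n$ times, and its ordinary a-items are observed at most $13Q^5Mn$ times in total.}\tag{8}$$

This is clear if some live block takes a non-base option fewer than $n$ times. Otherwise fix the live block that is the last to do so $n$ times, and let $t_0$ be the round in which this happens. It was in its base option whenever one of the other $2\kappa^2$ live blocks took a non-base option. So after $t_0$ its b-items have count at least $2N$.

Call a round *late* if it is normal and comes after $t_0$. Let $Y_i$ be the sum of $W+\xi(2N)^2$ over the two b-items of triple $i$. In a late round, Remark 1, (G4) and (N1) give
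$$y_i-U_i\le C\sigma\sqrt{Y_i},\qquad\sum_i(y_i-U_i)^+\le CM\sigma.\tag{9}$$
If $i$ is not ordinary and its a-item has count at least $n$, then (3) and (9) also give
$$V_i-U_i\le u_i-y_i+Cs\sqrt M.\tag{10}$$

**Step 1: level $j$ is selected in at most $5nQ^5\sqrt r$ late rounds, where $r=Q^j$.**

In at most $n$ of these rounds, the a-item of $\tau_j$ has count less than $n$. Consider any other such round, and let $S$ be the set of switched ordinary triples. Put
$$E_i=V_i-\max(\theta_i,y_i)+y_i-U_i,\qquad\text{so that}\qquad V_i-U_i=E_i+(\theta_i-y_i)^+.$$
Let $S'$ consist of the $\min(|S|,\lfloor M/(Qr)\rfloor)$ elements of $S$ with the largest $E_i$. The selected option has index at least that of the level-$(j+1)$ option with set $S'$. For $j=J$, this means the base option. By (10),
$$0\le-g_j+Cs\sqrt M+\sum_{i\in S\setminus S'}(\theta_i-y_i)^++\sum_{i\in S\setminus S'}E_i.$$
If $j=0$, the first sum is at most $g_0-\gamma+\delta$ by (G1). If $j\ge1$, it is at most $6A^2zsM/r\le\gamma r^{-1/4}/4$. Moreover $\gamma r^{-1/4}\ge\beta sM^{3/4}$, which dominates $\delta+Cs\sqrt M$ for large $M$. In both cases,
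$$\sum_{i\in S\setminus S'}E_i\ge\gamma r^{-1/4}/2.$$
Since $|S|\le M/r$, some term of this sum is at least $\beta sr^{3/4}/2$. By the choice of $S'$,
$$\text{more than }M/(Qr)\text{ elements of $S$ have }E_i\ge\beta sr^{3/4}/2.\tag{11}$$

Discard the triples for which $Y_i+W+\xi(n_j)^2>360Qr$, where $W$ and $\xi$ refer to the a-item. By (G4) and (N1), there are at most $M/(4Qr)$ of them. If $j=0$, also discard the light items, of which there are at most $M/(4Q)$.

Consider a remaining triple whose a-item has count at least $n_j$. By (9), $y_i-U_i\le Cs\sqrt{Qr}/\kappa$. We bound the rest of $E_i$ using (2).

- If $j\ge1$, apply (2) at the peak. This gives $V_i-u_i\le C(zs+\sqrt{Qr/n_j})=Cs(z+r^{3/4}Q^{-3/2})$.
- If $j=0$ and $\theta_i=w_i$, apply (2) at the peak. This gives $V_i-u_i\le Cs$, so $V_i\le y_i$ for large $z$.
- If $j=0$ and $\theta_i\ne w_i$, apply (2) at $\theta_i$ with $\rho=s/Q^2$ and $\zeta=Q$. This gives $V_i-\theta_i\le CsQ^{-3/2}$.

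Recall that $\kappa\ge Q^2$ and $Q\ge\beta^{-2}$. In every case, for large $z$,
$$E_i\le CzQ^{-3/4}sr^{3/4}<\beta sr^{3/4}/2.$$
By (11), the round therefore selects at least $M/(2Qr)$ ordinary a-items with count less than $n_j$. There are at most $2Mn_j$ such selections overall. So there are at most $4Qrn_j=4nQ^5\sqrt r$ such rounds. This completes Step 1.

**Step 2: few items at the atom are observed again.**

Call an ordinary a-item *low* if $\theta_i=w_i$ and $\xi(n)\le z$. Suppose that a low item with count at least $n$ is selected by a level option in a late round. Then $V_i\ge U_i$, because leaving this triple unswitched is allowed. If $W\le z^2$, then (3) gives $V_i\le u_i+3Azs\le y_i-s$. Hence either $W>z^2$ or $y_i-U_i\ge s$.

By (N1) and (9), at most $CMe^{-z^2}$ items satisfy one of these conditions in a given round. Also, level $j$ selects at most $M/Q^j$ ordinary a-items. By Step 1, the total number of such selections is at most
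$$\sum_{j=0}^J5nQ^5Q^{j/2}\,M\min\{Ce^{-z^2},Q^{-j}\}\le CMnQ^5e^{-z^2/4},\tag{12}$$
where we used $\min(a,b)\le a^{1/4}b^{3/4}$.

**Step 3: the top option is selected in at most $n$ late rounds.**

Consider a late round before which it has been selected in exactly $n$ late rounds. All a-items of the block have count at least $n$, so (N2) and (10) apply.

We first count the items for which $\varphi_i$ is given by the first line of its definition. Such an item either has $\xi(n)>z$, or is low and has count above $4n$.

In the second case, all its observations beyond the first $n$ were made after $t_0$. At most $n$ of them come from rounds that are not normal, and at most $n$ from the top option in late rounds. So at least $n$ of them are counted in (12).

With (G3), the number of items in the first line is therefore at most $CMQ^5e^{-z^2/4}$. For each of them, the two lines of the definition differ by at most $4Azs$. For large $z$, the total difference is at most $\gamma$. Using (G1), (G2) and $\delta\le\gamma$, we get
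$$\sum_{i=1}^M(y_i-\varphi_i)\ \ge\ \sum_{i=1}^M(y_i-\theta_i)^++\frac{\eta^3Ms}2-\gamma\ \ge\ g_\ast-6\gamma+\frac\gamma{2\eta}.$$

Now compare the top option with the level-0 option whose set is $\{i:V_i>U_i\}$. Note that $(U_i-V_i)^+\ge y_i-\bar V_i-(y_i-U_i)^+$. By (9), (10) and (N2), the index of the top option minus the index of this one is
$$\begin{aligned}V_\ast-U_\ast-\sum_{i=1}^M(U_i-V_i)^+&\le g_\ast+Cs\sqrt M+CM\sigma-\sum_{i=1}^M(y_i-\bar V_i)\\&\le g_\ast+2\gamma-\sum_{i=1}^M(y_i-\varphi_i)\\&\le8\gamma-\frac\gamma{2\eta}<0.\end{aligned}$$
So the top option is not selected. This completes Step 3.

The block takes a non-base option $n$ times up to $t_0$, and at most $n$ rounds are not normal. So the top option is selected at most $3n$ times. By Step 1, the ordinary a-items are observed at most
$$3Mn+\sum_{j=0}^J5nQ^5Q^{j/2}\frac M{Q^j}\le13Q^5Mn$$
times in total. This proves (8).

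**Step 4: breaking the tie.**

Average over $\theta$ and over the $K/2$ live blocks. This gives a deterministic $\theta$, satisfying (G1) in every live block, and a fixed live block for which (8) has probability at least $1/K$ under $\mathbb P_\theta$.

Under $\theta$, the top option of each live block has advantage in $[\gamma-2\delta,\gamma+2\delta]$. Level options have advantage at most $\gamma/4$, by the bounds on $\sum(\theta_i-y_i)^+$ in Step 1. All items outside the live blocks have parameter $0$. So every other decision has mean reward at most that of the decision with all blocks of our half in their base option.

Increase the parameter of each ordinary a-item of the fixed block by $5\delta/M$. Its top option gains $5\delta$, its level options gain at most $5\delta$, and no other option changes. This top option now gives the unique optimal decision, and $\Delta_{\min}\ge\delta\ge\Delta$. By Lemma 9 and $ns^2=1$, property (8) still has probability at least
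$$K^{-2}\exp\big(-12\cdot13Q^5Mn\,(5\delta/M)^2\big)\ge e^{-C_z}.$$
On this event, the optimal decision is selected at most $3n\le3/\Delta^2$ times.

**The regret bound.** In both cases the first assertion of the theorem holds for small $c$. Let $T'=\min\{T,e^{cd}/\Delta^2\}$. Enlarging $d_0$ if necessary, we have $T'\ge6/\Delta^2$. With probability at least $c$, at least $\lfloor T'\rfloor-3/\Delta^2\ge T'/3$ of the first $T$ decisions are suboptimal. Each of them costs at least $\Delta$. ∎

### A.4 Proof of Corollary 2

Apply Theorem 1 with
$$\Delta=\min\Big\{\frac c{dL},\ \sqrt{\frac c{\ell+1}},\ \frac{e^{cd/2}}{\sqrt T}\Big\}.$$
For large $C'$ we have $6/\Delta^2\le T\le e^{cd}/\Delta^2$. The regret is then at least $c\Delta T/3$. ∎

### A.5 Proof of Corollary 3

Let $\ell$ be the number of forced rounds among the first $T$. Later forced rounds do not affect $R(T,\theta)$, so we remove them. If $\ell\le T^{2/3}$, apply Corollary 2.

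Otherwise pick one a-item in each half. No decision contains both, so one of them is absent from at least $\ell/2$ forced decisions. Give it parameter $1$, and give all other items parameter $0$. The regret is then at least $\ell/2\ge T^{2/3}/2$. ∎

### A.6 Proof of Theorem 4

The density $Lv^{L-1}$ is at least $0.09^{L-1}$ on $[0.09,1]$. Admissibility follows from $0.02\cdot0.09^{L-1}\ge e^{-4L}$.

Fix an item with parameter $\theta$, put $q=1-\theta$, and fix a count $k$. The number $B$ of failures among its first $k$ observations has law $\mathrm{Bin}(k,q)$. Given $B$, the variable $1-V$ is distributed as the $(B+1)$th smallest of $k+L$ independent uniform variables.

For $0<\epsilon\le\theta$, let $B'\sim\mathrm{Bin}(k+L,q+\epsilon)$ be independent of $B$. Put $a=kq$ and $a'=(k+L)(q+\epsilon)$. Then
$$\mathbb P(V<\theta-\epsilon)=\mathbb P(B'\le B)\le\inf_{t\ge0}e^{a(e^t-1)+a'(e^{-t}-1)}=e^{-(\sqrt{a'}-\sqrt a)^2}\le e^{-L\epsilon}.$$
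The last step uses $\sqrt{a'}\ge\sqrt{kq}+\sqrt{L\epsilon}$, which is the Cauchy–Schwarz inequality.

For $k\ge1$ and $L/k\le\epsilon\le q$, let $B''\sim\mathrm{Bin}(k,q-\epsilon)$ be independent of $B$. Hoeffding's inequality gives
$$\mathbb P(V>\theta+\epsilon)\le\mathbb P(B''+L>B)\le e^{-(k\epsilon-L)^2/k}.$$
Both bounds are trivial for larger $\epsilon$.

Put $b=\ln(2dT^3)$, and take a union bound over items, counts and rounds. With probability at least $1-1/T$, for all $i$ and all $t\le T$,
$$\theta_i-\frac bL\le V_i(t)\le\theta_i+\frac L{N_i(t)}+\sqrt{\frac b{N_i(t)}},$$
where the upper bound is asserted only for $N_i(t)\ge1$.

On this event, since $V(t)^\top x(t)\ge V(t)^\top x^\star$, the regret of round $t$ is at most $mb/L+(V(t)-\theta)^\top x(t)$. The counts sum to at most $mT$. Summing over rounds, and adding the contribution $m$ of the complementary event, gives
$$R(T,\theta)\le m+\frac{mTb}L+d+dL(1+\ln T)+2\sqrt{b\,dmT}.$$
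The result follows from $2\sqrt{dmT}\le mT/L+dL$. ∎
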